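# Cumulative sampling in directional direct search: with smooth sample paths and bounded variance, the critical dimension is four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional direct search can be run on a cumulative sample, which is reused at every iteration and enlarged after unsuccessful ones to roughly the inverse square of the step-length. This paper asks whether such reuse is safe when the iterates are not assumed to be bounded. Suppose that the decrease test is quadratic, the objective is bounded below, the sample gradients are uniformly Lipschitz and the variance is bounded. In dimension $p\le4$, the true gradients at unsuccessful iterations tend to zero almost surely. In every dimension $p\ge5$, there are problems on which coordinate search with complete polling drives the true objective to $+\infty$, with probability arbitrarily close to one. Requiring in addition at least $k^\gamma$ scenarios at iteration $k$ restores the guarantee if $\gamma>(p-4)/(p-2)$, and does not if $\gamma<(p-4)/(p-2)$.

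*Keywords:* Cumulative sampling; Variable number sample path; Directional direct search; Critical dimension

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^p}\ F(x):=\mathbb E[f(x,\xi)],\tag{1}$$

where only values of $f$ can be computed. A single iid sequence of scenarios $\xi_1,\xi_2,\dots$ defines the nested sample average approximations

$$F^n(x):=\frac1n\sum_{i=1}^n f(x,\xi_i),\qquad n=1,2,\dots\tag{2}$$

Hao, Zhang and Dong [7] solve (1) by a directional direct search (DDS) whose sample size changes only after an unsuccessful iteration. It is then set to about $\beta_k\Delta_k^{-2}\log k$, where $\Delta_k$ is the step-length and $\beta_k$ grows slowly. Their analysis draws a new sample at each iteration and places no restriction on $p$. Their experiments also include a *cumulative* version, which keeps the old scenarios and so needs fewer observations. Does this version converge under the same assumptions?

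The answer depends on the dimension. Assume, as in [7], that $F$ is bounded below, the sample gradients are uniformly Lipschitz, and the variance of $f(x,\xi)$ is bounded. For a quadratic decrease test and a sample that never shrinks, we prove the following.

- If $p\le4$, then almost surely $\nabla F(x_k)\to0$ along the unsuccessful iterations. This remains true when $\beta_k\log k$ is replaced by any positive constant.
- If $p\ge5$, coordinate search with complete polling can produce $F(x_k)\to+\infty$ with $\|\nabla F(x_k)\|\ge1/2$ for every $k$. No power of $\log k$ in the sample size prevents this.
- If $p\ge5$, the additional requirement $N_k\ge k^\gamma$ on the sample size guarantees convergence when $\gamma>(p-4)/(p-2)$. For smaller $\gamma$, the same coordinate search can still produce $F(x_k)\to+\infty$.

When the noise has bounded moments of order $q\ge2$, the critical dimension is $2q$ and the exponent is $(p-2q)/(p-2)$.

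Section 2 discusses earlier work, and Section 3 specifies the algorithm. Section 4 contains the convergence results and Section 5 the matching counterexamples. The longer proofs are in the appendices.

## 2. Literature review

One line of work renews the sample at every iteration, so that the incumbent is independent of the scenarios used to test it. Direct search with estimates of this kind is studied by Kim and Zhang [10], Audet et al. [1], Hao et al. [7] and Rinaldi et al. [16]. For derivative-free trust-region methods with common random numbers, Ha et al. [6] obtain a sample complexity of order $\varepsilon^{-4}$, up to logarithms. They recommend reuse across iterations in practice and leave its analysis open. Dzahini, Shashaani and Cartis [3,17] justify reuse *within* an iteration, through an error bound that is uniform over the trust region.

A second line lets one sample serve for many steps. The variable-sample framework is due to Homem-de-Mello [8], and Deng and Ferris [2] developed the variable number sample path method for trust regions. Since the iterates now depend on the sample, the error is usually controlled uniformly over the search region. Krejić and Krklec Jerinkić [12] work on a compact feasible set. Newton et al. [13] allow all of $\mathbb R^p$, but assume a uniform law of large numbers for the relative gradient error.

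We assume neither compactness nor a uniform law, and $F^n$ may be unbounded below. The size of the region visited must therefore be estimated together with the sampling error. We are not aware of an earlier threshold on the dimension for cumulative sampling. The divergence results of Huang and Zhang [9] and Patel and Berahas [15] have other causes, namely too few random directions and the lack of a global Lipschitz constant for the gradient.

Our error bounds combine two classical ideas: interpolation of Gagliardo–Nirenberg type [14] and the truncation method of Fuk and Nagaev [5]. The deterministic facts about DDS come from Kolda et al. [11].

## 3. Algorithm

### 3.1. Directional direct search

Fix $x_0\in\mathbb R^p$, $\Delta_0>0$, an integer $N_0\ge1$, and constants $c>0$, $\phi\ge1$ and $0<\theta<1$. Each poll set $\mathcal D_k$ is a finite set of unit vectors with cosine measure at least $\kappa>0$. That is, $\max_{d\in\mathcal D_k}v^\top d\ge\kappa\|v\|$ for all $v$.

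**Algorithm 1 (DDS with a cumulative sample).** For $k=0,1,2,\dots$

- **Step 1.** Evaluate $F^{N_k}$ at $x_k$ and at $x_k+\Delta_kd$ for $d\in\mathcal D_k$.
- **Step 2.** If some $d_k\in\mathcal D_k$ satisfies $F^{N_k}(x_k+\Delta_kd_k)<F^{N_k}(x_k)-c\Delta_k^2$, the iteration is successful ($k\in\mathcal S$). Set $x_{k+1}=x_k+\Delta_kd_k$ and $\Delta_{k+1}=\phi\Delta_k$. Otherwise it is unsuccessful ($k\in\mathcal U$). Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$.
- **Step 3.** Choose $N_{k+1}\ge N_k$ and draw the missing scenarios.

This is the method of [7] with forcing function $\rho(t)=ct^2$, nested samples and no stopping tolerance. All choices are measurable functions of the scenarios already drawn. *Coordinate search with complete polling* means that $\mathcal D_k=\{\pm e_1,\dots,\pm e_p\}$ and that $d_k$ gives the least value of $F^{N_k}$, with ties broken arbitrarily.

Let $S_k:=\sum_{l<k,\,l\in\mathcal S}\Delta_l^2$. Summing the step-length updates gives

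$$(1-\theta^2)\sum_{l\le k}\Delta_l^2\le\Delta_0^2+\phi^2S_k.\tag{3}$$

### 3.2. Sampling scheme

Let $\gamma\in[0,1]$. Let $b_k\ge0$ be a deterministic sequence with $\inf_{k\ge2}b_k>0$ and $b_k=k^{o(1)}$. We consider the scheme

$$N_{k+1}=\begin{cases}\max\{N_k,\lceil(k+1)^\gamma\rceil\},&k\in\mathcal S,\\[2pt] \max\{N_k,\lceil(k+1)^\gamma\rceil,\lceil b_{k+1}/\Delta_{k+1}^2\rceil\},&k\in\mathcal U.\end{cases}\tag{4}$$

A successful iteration cannot decrease $N_k\Delta_k^2$. Hence

$$N_k\Delta_k^2\ge b_*:=\min\Big\{\theta^2\Delta_0^2,\ \inf_{l\ge2}b_l\Big\}>0\quad\text{for all }k.\tag{5}$$

The choice $\gamma=0$, $b_k=\beta_k\log k$ gives the cumulative scheme VNSP2(c) of [7], read so that no scenario is discarded. The formula in [7] has $N_0$ in place of $N_k$ in the second line. The two formulas agree when $\phi=1$ and $b_k$ is nondecreasing. We do not analyze samples that shrink.

## 4. Convergence analysis

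**Assumption 1.** The function $f$ is jointly measurable. For almost every $\xi$, the function $f(\cdot,\xi)$ is differentiable and its gradient is Lipschitz with a fixed constant $M>0$.

**Assumption 2.** $F$ is finite and bounded below, and $\sup_x\mathbb E|f(x,\xi)-F(x)|^q<\infty$ for a given $q\ge2$.

For $q=2$ these follow from Assumptions 1 and 3 of [7]. We first recall the standard estimate at unsuccessful iterations [11].

**Proposition 1.** *Under Assumption 1, $\|\nabla F^{N_k}(x_k)\|\le\kappa^{-1}(c+M/2)\Delta_k$ for $k\in\mathcal U$.*

Indeed, the poll direction closest to $-\nabla F^{N_k}(x_k)$ gives $-c\Delta_k^2\le-\kappa\Delta_k\|\nabla F^{N_k}(x_k)\|+M\Delta_k^2/2$.

Next we bound the sampling error on the whole space. Put

$$E_n:=F^n-F,\qquad r:=q+\frac p2,\qquad a:=\frac pr<2.$$

**Proposition 2.** *Let Assumptions 1 and 2 hold, and fix $0<\eta<\min\{1/2,(q-1)/r\}$ and $\ell\ge1$. Almost surely there is a finite $C$ such that the following hold for all $n\ge1$.*

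*(i) For every $x$, we have $|E_n(x)|\le Cn^{-\eta}u^a\log u$, where $u=2+\|x\|/\sqrt n$.*

*(ii) Suppose $p\le2q$ and put $\zeta=1/(8r)$. If $R\in\{1,2,4,\dots\}$ and $R\le\|x\|\le R+R^{3/4}$, then $|E_n(x)|\le C(R/\sqrt n)^{1-\zeta}$.*

*(iii) If $\|x\|\le\ell\sqrt n$, then $\|\nabla E_n(x)\|\le C\sqrt{\log(n+1)/n}$.*

The proof is in Appendix A. The exponent $a$ has a simple interpretation. By smoothness, a well of depth $D$ in a sample function has width at least of order $\sqrt D$. A well placed at random within distance $R$ is compatible with Assumption 2 when $D^q(\sqrt D/R)^p$ is bounded, that is, when $D\lesssim R^a$. Travelling a distance $R$ with steps of a fixed length requires a decrease of order $R$. Wells can supply more than this exactly when $a>1$, or $p>2q$.

For $p>2q$ define

$$\gamma^*:=\frac{p-2q}{p-2}\in(0,1).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that the sample sizes in Algorithm 1 satisfy one of the following conditions almost surely:*

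*(a) $p\le2q$ and $\inf_kN_k\Delta_k^2>0$;*

*(b) $p>2q$, $\inf_kN_k\Delta_k^2>0$, and $\inf_{k\ge1}N_k/k^\gamma>0$ for some fixed $\gamma>\gamma^*$;*

*(c) $\inf_{k\ge1}N_k/k>0$.*

*Then almost surely $\sum_k\Delta_k^2<\infty$, the set $\mathcal U$ is infinite, $N_k\to\infty$, and $F(x_k)$ has a finite limit. Moreover, for a finite random $C$,*

$$\|\nabla F(x_k)\|\le C\left(\Delta_k+\sqrt{\frac{\log(N_k+1)}{N_k}}\right),\qquad k\in\mathcal U.\tag{6}$$

*In particular, $\nabla F(x_k)\to0$ along $\mathcal U$.*

The proof is in Appendix B. Conditions (a) and (b) apply to scheme (4). Condition (c) covers the other cumulative scheme tested in [7], whose sample size is proportional to $k$.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Use scheme (4) with $b_k=O(\log^\nu k)$ for some $\nu\ge0$, and suppose that $p\le2q$ or $\gamma>\gamma^*$. Almost surely, the number of scenarios drawn before an iterate satisfies $\|\nabla F(x_k)\|\le\varepsilon$ is $O(\varepsilon^{-2}\log^{1+\nu}(1/\varepsilon))$, with a random constant.*

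*Proof.* For small $t>0$, let $k$ be the first unsuccessful iteration with $\Delta_k\le t$. Then $\Delta_l>\theta t$ for all $l\le k$, so $k=O(t^{-2})$ by square summability. From (4) and (5),

$$b_*t^{-2}\le N_k=O(t^{-2}\log^\nu(1/t)).$$

By (6), $\|\nabla F(x_k)\|=O(t\sqrt{\log(1/t)})$. Take $t$ to be a small multiple of $\varepsilon/\sqrt{\log(1/\varepsilon)}$. ∎

Thus $\gamma=1$ is safe in every dimension and does not change the order of this bound. The corollary counts distinct scenarios, for which the fresh-sample bounds in [3,6,17] are of order $\varepsilon^{-4}$ up to logarithms. It claims no saving in function evaluations.

## 5. Divergence analysis

### 5.1. A convex problem

The first example concerns $\phi=1$ and applies to every polling rule. For $q=2$ it covers all $p\ge5$.

**Proposition 3.** *Let $q\ge2$, $p\ge2q+1$ and $\phi=1$, and use scheme (4) with $\gamma=0$. For any values of the other parameters, there is a problem satisfying Assumptions 1 and 2, with $F$ strictly convex and coercive, on which the following holds with probability at least $1/(2e)$: every iteration is successful, $F(x_k)\to\infty$ and $\|\nabla F(x_k)\|\to1$.*

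*Proof.* By translation we may choose $x_0$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{p-1}$ and take $x_0=(1,0)$. Let $v$ be uniform in the ball of radius $1/2$ in $\mathbb R^{p-1}$. For $t>0$ define

$$\omega=(t-\|y-tv\|^2)_+,\qquad h_v(x)=\frac{\omega^2}{1+t},$$

and set $h_v=0$ for $t\le0$. Independently of $v$, let $\sigma=\pm1$ with probability $1/(2N_0)$ each, and $\sigma=0$ otherwise. For $\Lambda\ge6$ put

$$f(x,\xi)=\sqrt{1+\|x\|^2}-\Lambda N_0\sigma h_v(x),\qquad \xi=(\sigma,v).$$

Then $F(x)=\sqrt{1+\|x\|^2}$.

The function $h_v$ is $C^1$. Its second derivatives are uniformly bounded on $\{\omega>0\}$, because $\omega\le t$ and $\|y-tv\|^2\le t$ there. Also, for $t>0$ we have $h_v\le t$ and $\mathbb P(h_v(x)>0)\le Ct^{-(p-1)/2}$. Since $q\le(p-1)/2$, both assumptions hold.

With probability at least $1/(2e)$, one of the first $N_0$ scenarios has $\sigma=1$ and the others have $\sigma=0$. In that case $F^{N_0}=F-\Lambda h_v$, and $F^{N_0}(x_0)\le\sqrt2-9\Lambda/32<0$.

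Wherever $F^{N_0}<0$, the bound $F\ge(1+t)/2$ gives $\omega/(1+t)\ge(2\Lambda)^{-1/2}$. The derivative of $h_v$ along $(1,v)$ is

$$\frac{2\omega}{1+t}-\frac{\omega^2}{(1+t)^2}\ge\frac{\omega}{1+t}.$$

Hence $\|\nabla F^{N_0}\|\ge\frac12\sqrt{\Lambda/2}-1$ on $\{F^{N_0}<0\}$. Fix $\Lambda$ so that this exceeds $2c\Delta_0/\kappa$.

Now replace $f$ by $Lf(\cdot/L,\xi)$ and $x_0$ by $Lx_0$. The gradient bound is unchanged, and $M\le2c$ for large $L$. By Proposition 1, no iteration is unsuccessful. Thus $N_k\equiv N_0$ and $F^{N_0}(x_k)\to-\infty$, which forces $\|x_k\|\to\infty$. ∎

### 5.2. Sharpness of the dimension and the exponent

In Proposition 3 the sample never grows. The next result shows that neither step expansion nor slow forced growth removes the difficulty.

**Theorem 2.** *Let $q\ge2$, $p>2q$, $0\le\gamma<\gamma^*$ and $\delta>0$. Consider coordinate search with complete polling under scheme (4), with any fixed $x_0,\Delta_0,N_0,c,\phi,\theta$ and $(b_k)$. There is a problem satisfying Assumptions 1 and 2 on which $F(x_k)\to+\infty$ with probability at least $1-\delta$. If $\gamma=0$, the problem can be chosen so that, with probability at least $1-\delta$, this divergence occurs and $\|\nabla F(x_k)\|\ge1/2$ for all $k$.*

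The proof is in Appendix C. The construction works like a sequence of canal locks. The iterate moves down a long slope of $F$, and one scenario steers it into a well that hides a hill. The search stalls in the well, so the step-length falls and the sample grows. The new scenarios dilute the well, which leaves the iterate on top of the hill and at the start of a longer slope.

## 6. Conclusion

Under Assumptions 1 and 2, tying a cumulative sample to the step-length alone guarantees convergence of Algorithm 1 exactly when $p\le2q$. Above this dimension, the threshold for additional polynomial growth is $(p-2q)/(p-2)$. Holding at least $k$ scenarios at iteration $k$ is always sufficient. The boundary case $\gamma=\gamma^*$, and nested samples that are allowed to shrink, are not settled here.

## Appendix A. Proof of Proposition 2

Write $B(\varrho)$ for the closed ball of radius $\varrho$ about the origin. Put $g_i=f(\cdot,\xi_i)-F$ and $G_n=nE_n=\sum_{i\le n}g_i$. Each $g_i$ has a $2M$-Lipschitz gradient. We use the following consequence of [4, Theorem 1.6].

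**Lemma 1 (Freedman).** *Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le L$ and $\sum_i\operatorname{var}X_i\le v$. For $t>0$,*

$$\mathbb P\Big(\max_{l\le n}\Big|\sum_{i\le l}X_i\Big|\ge t\Big)\le2\min\Big\{\Big(\frac{ev}{Lt}\Big)^{t/L},\ \exp\Big(-\frac{t^2}{2v+2Lt}\Big)\Big\}.$$

**A general estimate.** Suppose $|g_1(x)|>T$. The mean of $g_1$ over the ball of radius $\sqrt{T/(2M)}$ about $x$ differs from $g_1(x)$ by at most $T/2$, since the linear Taylor term averages to zero. By Jensen's inequality, the integral of $|g_1|^q$ over that ball is at least $T^r/C$. Markov's inequality therefore gives, for compact $\mathcal A$,

$$\mathbb P\big(\max_{\mathcal A}|g_1|>T\big)\le CT^{-r}\operatorname{vol}\big(\mathcal A+B(C\sqrt T)\big).\tag{7}$$

Let $\mathcal A\subset B(\varrho)$ with $\varrho\ge1$, let $T\ge\sqrt n$, and let $m\ge1$ be an integer. We claim that

$$\mathbb P\big(\max_{l\le n}\max_{\mathcal A}|G_l|>C_mT\big)\le CnT^{-r}\operatorname{vol}\big(\mathcal A+B(C\sqrt T)\big)+C_m(\varrho\sqrt n)^p\Big(\frac n{T^2}\Big)^m.\tag{8}$$

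Take the cells of the grid $n^{-1/2}\mathbb Z^p$ that meet $\mathcal A$. They have at most $C(\varrho\sqrt n)^p$ vertices. Each point of a cell is a convex combination of its vertices, and $\nabla G_l$ is $2Mn$-Lipschitz. So $\max_{\mathcal A}|G_l|$ exceeds the maximum over these vertices by at most $Mp$.

By (7), the first term in (8) bounds the probability that $|g_i|>T$ at some vertex for some $i\le n$. Outside this event, we may replace $g_i$ at each vertex by $g_i\mathbf 1\{|g_i|\le T\}$. The absolute values of the means of these truncated variables sum to at most $Cn/T\le CT$. After centering, Lemma 1 with $L=2T$ and $t=2mT$ gives the second term. This proves (8).

**Part (i).** Take $n=2^i$ and $u=2^j$ with $i\ge0$ and $j\ge1$. Apply (8) with $\mathcal A=B(u\sqrt n)$ and $T=n^{1-\eta}u^aj$. The right side is at most

$$Cn^{1-q+\eta r}j^{-r}+Cn^{2\eta-1}u^{-2a}+C_m(un)^p\big(n^{2\eta-1}u^{-2a}\big)^m.$$

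For large $m$ this is summable over $(i,j)$. The Borel–Cantelli lemma gives

$$\max_{l\le n}\max_{B(u\sqrt n)}|G_l|\le Cn^{1-\eta}u^a\log u,\tag{9}$$

where the finitely many exceptional pairs are absorbed in $C$. Rounding up to powers of two extends (9) to all $n\ge1$ and $u\ge2$. This proves (i).

**Part (ii).** For dyadic $n$ and $R$, apply (8) to the shell with $T=n^{(1+\zeta)/2}R^{1-\zeta}$. The volume in (8) is at most

$$C\big(R^{p-1/4}+R^{p-1}T^{1/2}+T^{p/2}\big).$$

Since $r\ge p$ and $r\ge5/2$, the first term of (8) is at most $Cn^{-\zeta}R^{-1/8}$. Also $n/T^2=n^{-\zeta}R^{-2+2\zeta}$. For large $m$, both terms are summable over dyadic $n$ and $R$, and we conclude as before.

**Part (iii).** For $t>0$,

$$|\partial_jg_i(x)|\le\frac{|g_i(x+te_j)|+|g_i(x)|}{t}+Mt.$$

Taking $t=1$ shows that $\partial_jg_i(x)$ has a uniformly bounded second moment. Its mean is zero, because it is a uniform limit of centered difference quotients. Taking $t=n^{(1-\eta)/2}$ and using (9) shows that, almost surely for all large $n$,

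$$\max_{i\le n}\max_{B((\ell+1)\sqrt n)}|\partial_jg_i|\le Cn^{(1-\eta)/2}\le L_n:=\sqrt{n/\log n}.$$

Truncate $\partial_jg_i$ at level $L_n$, at each of the $O(n^p)$ points of $n^{-1/2}\mathbb Z^p$ in this ball. At each point the means sum to $O(\sqrt{n\log n})$. Apply the second bound of Lemma 1 with $t=\Lambda\sqrt{n\log n}$. For large $\Lambda$, the probabilities are summable over the grid points and over $n$. Passing from grid points to arbitrary points changes $\nabla G_n$ by $O(\sqrt n)$. This proves (iii). ∎

## Appendix B. Proof of Theorem 1

Assume $x_0=0$. Constants may depend on the sample path. We use Proposition 2(iii) simultaneously for all integers $\ell$.

**Step 1: the decrease inequality.** Let $y_n$ be the incumbent when $\xi_{n+1}$ is drawn. Thus $y_n=x_{k+1}$ if $N_k\le n<N_{k+1}$. Put $y_n=0$ if there is no such $k$. Then $y_n$ is a function of $\xi_1,\dots,\xi_n$. Consequently $\sum_ng_{n+1}(y_n)/(n+1)$ is an $L^2$-bounded martingale, and it converges almost surely.

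Adding the successful decreases and the changes of objective gives

$$F^{N_k}(x_{k+1})\le F^{N_0}(x_0)-cS_{k+1}+\sum_{n=N_0}^{N_k-1}\frac{g_{n+1}(y_n)-E_n(y_n)}{n+1}.\tag{10}$$

For integers $N_0\le N\le\sup_kN_k$, define

$$J_N=3+\sum_{n=N_0}^{N-1}\frac{|E_n(y_n)|}{n+1},$$

and put $X_k=1+S_{k+1}$. Since $F$ is bounded below, (10) implies

$$X_k\le C\big(J_{N_k}+|E_{N_k}(x_{k+1})|\big).\tag{11}$$

If $\inf_lN_l\Delta_l^2>0$, then $\Delta_l\le C\sqrt{N_l}\,\Delta_l^2$, and so

$$\|x_{k+1}\|\le C\sqrt{N_k}\,X_k.\tag{12}$$

If $\inf_{l\ge1}N_l/l^\gamma>0$, the Cauchy–Schwarz inequality gives

$$\|x_{k+1}\|^2\le(k+1)S_{k+1}\le CN_k^{1/\gamma}X_k.\tag{13}$$

We show that $J_N$ and $X_k$ are bounded.

**Step 2: cases (b) and (c).** For $n\ge N_k$ put $u=2+\|x_{k+1}\|/\sqrt n$. We claim that, for some $\epsilon>0$,

$$|E_n(x_{k+1})|\le Cn^{-\epsilon}X_k^{1-\epsilon}.\tag{14}$$

In case (c), (13) gives $u^2\le CX_k$. Since $a<2$, the claim follows from Proposition 2(i).

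In case (b) we may assume $\gamma\le1$. Here $1<a<2$ and $(q-1)/r<1/2$. The condition $\gamma>\gamma^*$ is equivalent to

$$(1/\gamma-1)(a-1)<(q-1)/r.$$

Choose $\eta$ strictly between these two numbers. By (12) and (13), $u\le CX_k$ and $u^2\le Cn^{1/\gamma-1}X_k$. Hence, for small $\epsilon$,

$$u^a\log u\le Cu^{2-a-3\epsilon}(u^2)^{a-1+2\epsilon}\le Cn^{(1/\gamma-1)(a-1+2\epsilon)}X_k^{1-\epsilon}.$$

Proposition 2(i) now gives (14).

From (11) and (14) we get $X_k\le CJ_{N_k}$. Using (14) again gives $|E_n(y_n)|\le Cn^{-\epsilon}J_n$. Thus $J_{n+1}\le(1+Cn^{-1-\epsilon})J_n$, so $J_N$ and $X_k$ are bounded.

**Step 3: case (a).** Now $a\le1$. When $a=1$, Proposition 2(i) is too weak to absorb the error in (11), so we examine the times at which the iterates first reach a shell. We claim that

$$\|x_{k+1}\|\le C\sqrt{N_k}\,J_{N_k}.\tag{15}$$

This is clear if $\|x_{k+1}\|<1$. Otherwise choose a dyadic $R\ge1$ with $R\le\|x_{k+1}\|<2R$. Let $l\le k$ be the first index with $\|x_{l+1}\|\ge R$. Then $l\in\mathcal S$, and there are two possibilities.

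- If $\Delta_l\le R^{3/4}$, then $x_{l+1}$ lies in the shell of Proposition 2(ii). With (12), this gives $|E_{N_l}(x_{l+1})|\le CX_l^{1-\zeta}$.
- If $\Delta_l>R^{3/4}$, then $\|x_{l+1}\|\le2\Delta_l^{4/3}\le2X_l^{2/3}$. Proposition 2(i) gives $|E_{N_l}(x_{l+1})|\le CX_l^{3/4}$.

In either case (11) yields $X_l\le CJ_{N_l}$. By (12), $R\le C\sqrt{N_l}J_{N_l}\le C\sqrt{N_k}J_{N_k}$, which proves (15).

Proposition 2(i) and (15) imply $|E_n(y_n)|\le Cn^{-\eta}J_n\log J_n$. Therefore

$$\log J_{n+1}\le(1+Cn^{-1-\eta})\log J_n,$$

and $J_N$ is bounded. Then (15), Proposition 2(i) and (11) show that $X_k$ is bounded.

**Step 4: conclusion.** By (3), $\sum_k\Delta_k^2<\infty$. Hence $\mathcal U$ is infinite, and each of (a)–(c) gives $N_k\to\infty$.

By (12), or by (13) in case (c), we have $\|x_{k+1}\|\le C\sqrt{N_k}$. Propositions 1 and 2(iii) give (6), and Proposition 2(i) gives $E_{N_k}(x_{k+1})\to0$.

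Finally, the sum in (10) converges as $k\to\infty$. The difference between $F^{N_k}(x_{k+1})$ and that sum is nonincreasing and bounded below. So $F^{N_k}(x_{k+1})$ converges, and therefore so does $F(x_k)$. ∎

## Appendix C. Proof of Theorem 2

Coordinates are written $x^{(i)}$. Put $s=s(x)=\sum_ix^{(i)}$ and $\mathbf 1=(1,\dots,1)$. By translation we may choose $x_0$.

### C.1. Scales

Let $\mu^*=(p-2q)/(p+2q-4)<1$, and note that $2\mu^*/(1+\mu^*)=\gamma^*$. If $\gamma=0$, take $\mu=0$. Otherwise take $\mu\in(0,\mu^*)$ with $\gamma(1+\mu)<2\mu$.

For a small $\eta>0$ and a large $R_0$, put $R_j=R_0^{(1+\eta)^j}$. At stage $j\ge1$ write $R=R_j$ and define

$$n=R^{2\mu+\eta},\qquad K=R^{1-\mu+3\eta},\qquad w=R^{(1+\mu)/2+3\eta},$$

$$\pi=\min\{1,R^{2\eta-2\mu}\},\qquad m=\lceil R^{2\mu-\eta}\rceil,\qquad \bar n=\tfrac12n^{1+\eta}\le R^{2\mu+4\eta}.$$

We add the subscript $j$ when needed. Note that $\bar n_j=n_{j+1}/2$. Fix $\eta$ so small that

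$$\pi(nK)^q(w/R)^p\le R^{-\eta},\qquad w\le R^{1-13\eta},\qquad\lceil R^{\gamma(1+\mu+10\eta)}\rceil\le m.\tag{16}$$

The first condition can be met because, at $\eta=0$, the exponent of $R$ on its left side is $\frac12(p+2q-4)(\mu-\mu^*)<0$. The second implies $w=o(R_{j-1})$.

From now on, constants do not depend on $j$ or $R_0$. The notation $o(\cdot)$ refers to $R_0\to\infty$, uniformly in $j$.

### C.2. The problem

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

**Deterministic part.** Let $\alpha$ be smooth and nondecreasing, zero on $(-\infty,0]$, and such that for $s\ge1$

$$\alpha'(s)=s^{-\mu}\Big[1+\sum_{j\ge1}R_j^\eta\big(\chi(4s/R_j-1)-\chi(s/R_j-13)\big)\Big].$$

Let $H,A,Z$ be the $20$-periodic functions given on $[-10,10]$ by

$$H(t)=\chi(t-1)-\chi(t-7),\quad A(t)=\chi(t-1)-\chi(t-4),\quad Z(t)=\chi(t+2)-\chi(t-4).$$

Define $W_j(x)=A(x^{(2)}/w)Z(s/w)$ and

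$$V_j(x)=K\Big\{\chi(s/R-10)+\big[\chi(s/R-3)-\chi(s/R-10)\big]\big(H(x^{(2)}/w)+W_j(x)\big)\Big\}.$$

Thus $0\le V_j\le2K$, with $V_j=0$ for $s\le3R$ and $V_j=K$ for $s\ge11R$. With $v=x-s\mathbf 1/p$, put

$$Q_0(x)=\frac{\|v\|^2}{(1+\|v\|^2)\cosh s},\qquad \Phi=-\alpha(s)+\sum_{j\ge1}V_j+Q_0.$$

**Random part.** At stage $j$, let $z$ be uniform on the points of $20w\mathbb Z^p$ that satisfy

$$z^{(1)}\in[5R,6R],\qquad z^{(2)}\in[R/p,2R/p],\qquad z^{(i)}\in[2R/p,3R/p]\quad(i\ge3).$$

Then $5R\le s(z)\le9R$. Consider the polygonal line that follows the diagonal up to $z^{(2)}\mathbf 1$, then visits

$$z,\qquad z+3we_2,\qquad z+3we_1+3we_2,\qquad z+3we_1+6we_2,$$

and then continues in direction $e_1$. Parametrize it by $s$ and convolve it with a fixed smooth even probability density supported on $[-1,1]$. Call the result $\Gamma_z$. Then $s(\Gamma_z(t))=t$, the derivative $\Gamma_z'$ is a probability vector, and $\|\Gamma_z''\|\le C$.

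Fix a smooth $\psi:\mathbb R^p\to[0,1]$ that equals $1$ on $B(10)$ and $0$ outside $B(11)$. With $y=(x-\Gamma_z(s))/w$, define

$$h_{j,z}(x)=-nKW_j(x)\,\psi\Big(\frac{x-z}w\Big)+R^{-2}\Big[\chi\Big(\frac{s-pz^{(2)}}w+2\Big)-\chi\Big(\frac sR-12\Big)\Big]\|y\|^2\psi(y).$$

We call the first term the *well* and the second the *guide*. The guide and its first two derivatives are $O(R^{-2})$. The support of $h_{j,z}$ lies in

$$\{R-2w\le s\le13R\}\cap\{-12w\le x^{(2)}-z^{(2)}\le17w\}.\tag{17}$$

A scenario $\xi$ consists of independent variables $z_j$ as above and $\epsilon_j\sim\operatorname{Bernoulli}(\pi_j)$, for $j\ge1$. It can be encoded by one real random variable. The scenario is *active* at stage $j$ if $\epsilon_j=1$. Set

$$f(x,\xi)=\Phi(x)+\sum_{j\ge1}\epsilon_jh_{j,z_j}(x),\qquad x_0=14R_0\mathbf 1/p.$$

**Verification of the assumptions.** The nonconstant parts of different stages have disjoint supports, and $nK/w^2=R^{-2\eta}$. So the Hessian of $f$ is uniformly bounded.

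A given point lies in the support of an active stage-$j$ well with probability at most $C\pi(w/R)^p$. By (16),

$$\sup_x\mathbb E|f-\Phi|^q=o(1),\qquad \sup_x\big(|F-\Phi|+\|\nabla F-\nabla\Phi\|\big)=o(1).\tag{18}$$

For $11R_j\le s\le11R_{j+1}$ we have $\Phi\ge K_j-CR_{j+1}^{1-\mu+\eta}\ge K_j/2$. For $s\le11R_1$ we have $\Phi\ge-\alpha(11R_1)$. Hence Assumptions 1 and 2 hold, and

$$F(x)\to+\infty\quad\text{as }s(x)\to+\infty.\tag{19}$$

### C.3. A likely event

We require the following at every stage:

- At least one of the first $m$ scenarios is active.
- The active scenarios of index at most $\bar n$ have distinct values of $z^{(2)}$.

At stage $j$ these requirements fail with probability at most

$$e^{-R^\eta}+C(\bar n\pi)^2w/R\le CR^{-\eta},$$

because $\bar n\pi\le R^{6\eta}$. The sum over $j$ is less than $\delta$ for large $R_0$. Fix a sample path on which all the requirements hold. The rest of the proof is deterministic.

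### C.4. The induction

Let $k_j$ be the first index with $s(x_k)\ge14R_j$, so $k_0=0$. Stage $j$ consists of the iterations $k_{j-1}\le k<k_j$.

On $\{s\le15R\}$, every sample gradient has norm at most $CnK/w=CwR^{-2\eta}$. A successful step within this region has length at most this bound divided by $c$. By induction on $k$,

$$\Delta_k=o(w)\qquad\text{for }k\le k_j.\tag{20}$$

We prove, by induction on $j$ and $k$, that

$$N_k\le\bar n,\qquad S_k\le R^{1-\mu+5\eta}\qquad(k_{j-1}\le k\le k_j),\tag{21}$$

and that $x_{k_j}$ has nonnegative coordinates. In particular, each stage starts with $N_k\le n/2$ and $x_k\ge0$. For $j=1$ this holds when $R_0$ is large.

Suppose (21) holds at $k$. By (3) and (5),

$$k+1\le C\bar nR^{1-\mu+5\eta}\le R^{1+\mu+10\eta}.\tag{22}$$

Hence $\lceil(k+1)^\gamma\rceil\le m$ and $b_{k+1}\le R^{o(1)}$.

Call iteration $k$ *regular* if every partial derivative of $F^{N_k}$ is at most $-\alpha'(s)/2$ on the poll ball $\{\|x-x_k\|\le\Delta_k\}$. In a regular iteration no direction $-e_i$ succeeds. Moreover, failure requires $2c\Delta_k$ to be at least the minimum of $\alpha'$ on the ball. That minimum is at least $R^{-\mu}/C$ throughout the stage, and at least $R^{\eta-\mu}/C$ when $2R/3\le s(x_k)\le12R$. Thus, in a regular iteration,

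$$N_{k+1}\le\max\{N_k,n/2\},\quad\text{and}\quad N_{k+1}\le\max\{N_k,m\}\ \text{ if }\ 2R/3\le s(x_k)\le12R.\tag{23}$$

We divide the stage into four phases.

**Phase 1.** This phase ends at the first index $k'$ with $s(x_{k'})\ge2R/3$. On its poll balls, $F^{N_k}=\text{const}-\alpha(s)+Q_0$. All its iterations are therefore regular.

Because of $Q_0$, complete polling always increases a smallest coordinate, whose new value is at most $s/p+o(w)$. At the start of the stage all coordinates are at most $15R_{j-1}=o(R)$. So every coordinate of $x_{k'}$ is at most $s(x_{k'})/p+o(w)$, and $x_{k'}$ is within $o(w)$ of the diagonal.

Some successful iteration has $R/8\le s(x_k)\le R/5$. There the slope is $O(R^{-\mu})$, so $\Delta_k\le CR^{-\mu}$. By (5) and (23), the integer $N':=N_{k'}$ satisfies

$$\max\{m,R^{2\mu}/C\}\le N'\le n/2.\tag{24}$$

Among the first $N'$ scenarios, call the active one with the least $z^{(2)}$ the *leader*. From now on $z$ and $\Gamma=\Gamma_z$ refer to the leader. Put

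$$\tau=\frac{s-s(z)}w,\qquad t=\frac{x^{(2)}-z^{(2)}}w,\qquad D(x)=\|x-\Gamma(s(x))\|^2.$$

**The objective near $\Gamma$.** Phase 2 lasts until the first iterate with $\tau\ge7/2$. Phase 3 then lasts until the first iterate with $s\ge23R/2$. During these two phases we add to the induction the assertion

$$D(x_k)\le D(x_{k'})+2S_k=o(w^2).\tag{25}$$

By (20) and (25), points of the poll balls satisfy the following, up to errors $o(1)$:

- $t\le0$ while $\tau\le0$, with $t=0$ there once $s\ge pz^{(2)}$;
- $t=\tau$ for $0\le\tau\le3$;
- $t=3$ for $3\le\tau\le6$;
- $t=\tau-3$ for $6\le\tau\le9$;
- $t=6$ for $\tau\ge9$.

Recall that $z^{(2)}$ and $s(z)$ are multiples of $20w$. Provided that no other active scenario has support meeting the poll ball, the definitions give

$$F^{N_k}=\text{const}-\alpha(s)+KU+Q\tag{26}$$

on that ball. Here $Q=Q_0+(\text{leader's guide})/N_k$ and, with $\lambda=n/N_k$,

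$$U=\begin{cases}(2-\lambda)\chi(t-1),&\tau\le4,\\ 1+(1-\lambda)\big(1-\chi(\tau-4)\big),&\tau\ge3.\end{cases}\tag{27}$$

The two formulas agree where both apply. Also $\|\nabla Q\|=O(R^{-2})=o(\alpha')$.

**Phase 2.** Suppose $N_k=N'$. Every other active scenario in the sample has a value of $z^{(2)}$ larger by at least $20w$. By (17), its support lies in $\{t\ge8\}$, so (26) applies. Since $\lambda\ge2$, the iteration is regular. By (23) and (24), $N_{k+1}=N'$. The sample is thus unchanged throughout Phase 2.

**Phase 3.** Here $3-o(1)\le t\le6+o(1)$ on the poll balls. Every other active scenario of index at most $\bar n$ has support in $\{t\ge8\}$ or in $\{t\le-3\}$. So (26) applies again.

By (27), the iteration is regular unless $N_k<n$ and the poll ball meets $\{4\le\tau\le5\}$. A backward move can occur only in this exceptional case, so $\tau(x_k)\ge7/2$ persists. In the exceptional case, (5) gives

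$$N_{k+1}\le\max\big\{n,\lceil b_{k+1}n/(\theta^2b_*)\rceil\big\}\le nR^{o(1)}\le\bar n.$$

In the regular case, $N_{k+1}\le\bar n$ by (23).

**Propagation of (25).** Suppose a successful iteration of Phase 2 or 3 moves in direction $\sigma e_l$, where $\sigma=\pm1$. The candidates $y_i=x_k+\sigma\Delta_ke_i$ have a common value $s'$ of $s$. Write

$$\Gamma(s')-\Gamma(s(x_k))=\sigma\Delta_k\,\omega,$$

where $\omega$ is a probability vector. Expanding the squares gives

$$\sum_i\omega_iD(y_i)=D(x_k)+\Delta_k^2(1-\|\omega\|^2).\tag{28}$$

The function $U$ has the same value at all the $y_i$, unless the poll ball meets $\{1<t<2\}$. In that case we are in Phase 2, with $\sigma=1$, $\omega=e_2$ and $U(y_2)\le U(y_l)$. So in all cases $U(y_i)\le U(y_l)$ whenever $\omega_i>0$. Since $y_l$ is a best candidate, (26) shows that $Q(y_l)\le Q(y_i)$ for these $i$. There are now two possibilities.

- If $s'\le pz^{(2)}-1$, then $\Gamma(s')$ is on the diagonal, and $Q$ is a strictly increasing function of $D$ on the candidates. Hence $D(y_l)\le D(y_i)$.
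- Otherwise $Q=Q_0+D/(N_kR^2w^2)$ on the candidates, with $0\le Q_0\le2e^{-R/2}$. Hence $D(y_l)\le D(y_i)+2\bar nR^2w^2e^{-R/2}\le D(y_i)+\Delta_k^2$, because $\Delta_k^2\ge b_*/\bar n$.

Averaging with (28) gives $D(x_{k+1})\le D(x_k)+2\Delta_k^2$. This proves (25) at $k+1$.

**Phase 4.** In the rest of the stage, $V_j=K$ and all wells vanish on the poll balls. Only $-\alpha$, $Q_0$ and an average of guides vary, so every iteration is regular. By (23), $N_{k+1}\le\bar n$. The phase starts within $o(w)$ of $\Gamma$, at a point with positive coordinates, and only forward moves follow. Hence the coordinates remain nonnegative.

**The bound on $S_{k+1}$.** The quantity $c(S_{k+1}-S_{k_{j-1}})$ is at most the net decrease of the sampled objective during the stage, plus the increases at the incumbent caused by enlarging the sample. At the points visited, that objective is the sum of three terms.

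- The first is $\Phi$. It does not depend on the sample size, and $|\Phi|\le CK$.
- The second is the leader's well divided by the sample size, which vanishes in Phase 1. Both its absolute value and the sum of its changes under enlargement are at most $nK/N'\le CKR^\eta$, by (24).
- The third is an average of guides, each bounded by $1$. Its changes under enlargement sum to at most $\sum_{N\le\bar n}2/N\le C\log R$.

Therefore

$$S_{k+1}\le R_{j-1}^{1-\mu+5\eta}+CR^{1-\mu+4\eta}\le R^{1-\mu+5\eta}.$$

This completes the induction.

### C.5. Conclusion of the proof

By (22), every stage has finitely many iterations. During stage $j$ we have $s(x_k)\ge14R_{j-1}$. Hence $s(x_k)\to\infty$, and (19) gives $F(x_k)\to+\infty$.

Finally, let $\gamma=0$. Then $\mu=0$ and $\alpha'\ge1$ at every iterate. In Phases 1 and 4, the function $V_j$ is locally constant. In Phases 2 and 3 it equals $KU$ with $\lambda=0$, which is nonincreasing in $x^{(1)}$ by (27). Thus $\partial_1\Phi(x_k)\le-1+o(1)$. By (18), $\|\nabla F(x_k)\|\ge1/2$ for all $k$ when $R_0$ is large. ∎
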